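# Viscosity iterative techniques for monotone operators without a common zero in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu, Mebawondu, Aremu, Abass and Mewomo proved that a viscosity iteration built from a geodesic average of resolvents converges strongly in an Hadamard space. They assume that the step sizes have a positive limit and that the monotone operators have a common zero fixed by a given nonexpansive mapping $T$. We show that the same iteration, with suitably vanishing step sizes, needs no common zero. It converges strongly to a zero of the weighted *sum* of the operators over the fixed point set of $T$ if there is one, and it is unbounded otherwise. The sum is defined by Lipschitz multipliers and is required to satisfy a range condition. We prove this condition when $T$ is the identity and all operators but one are bounded on bounded sets, and when all of them are bounded on bounded sets and $T$ has a linear error bound. Neither local compactness nor strong monotonicity is used. For fixed weights, constant relaxation, anchoring coefficients of order $n^{-a}$ and step sizes $n^{-b}$, the admissible exponents are exactly $b<a<2b$, $a\le1$. Cyclic and random versions are included. For solvable convex minimization problems, an exact penalty condition replaces the range condition.

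**Keywords** Monotone operators · Sums of operators · Viscosity iterations · Splitting methods · Minimization problems · CAT(0) space

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 90C25

## 1 Introduction

Let $X$ be an Hadamard space, that is, a complete CAT(0) space. Many problems of optimization in $X$ ask for a solution of $0\in Ax$, where $A$ is a monotone operator. Khatibzadeh and Ranjbar [11] studied the proximal point algorithm $x_{n+1}=J^A_{\lambda_n}x_n$ for this problem. Strongly convergent variants for one operator have been obtained by several authors; see [20] and its references.

For operators $A_1,\dots,A_N$, a nonexpansive mapping $T$ and a contraction $h$, Izuchukwu et al. [10] introduced the iteration

$$
\begin{cases}
y_n=\theta_0x_n\oplus\theta_1J^{A_1}_{\lambda_n}x_n\oplus\cdots\oplus\theta_NJ^{A_N}_{\lambda_n}x_n,\\
w_n=\frac{\alpha_n}{1-\beta_n}h(x_n)\oplus\frac{\gamma_n}{1-\beta_n}Ty_n,\\
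x_{n+1}=\beta_nx_n\oplus(1-\beta_n)w_n .
\end{cases}\tag{1.1}
$$

Their main result [10, Theorem 3.7] gives strong convergence to a point of

$$\Gamma:=F(T)\cap A_1^{-1}(0)\cap\dots\cap A_N^{-1}(0),$$

provided that $\Gamma\neq\emptyset$ and $\lambda\le\lambda_n\to\lambda>0$.

The hypothesis $\Gamma\ne\emptyset$ excludes most problems to which splitting methods are applied. The summands of an objective function rarely have a common minimizer, as the median of finitely many points already shows. One then wants a zero of the sum $\sum_i\theta_iA_i$. Step sizes with a positive limit do not find it. For example, take $A_1x=x-1$ and $A_2x=3(x+1)$ on $\mathbb R$, with equal weights. The zero $-1/2$ of the sum is not fixed by the averaged resolvent for any $\lambda>0$.

In Hilbert spaces, Passty [14] obtained weak ergodic convergence to a zero of a sum by using vanishing step sizes. Strong convergence by a vanishing Tikhonov term goes back to Bakushinskii and Polyak [5] and Bruck [8]. In Hadamard spaces, Bačák [3] proved convergence of cyclic and random splitting for convex functions under local compactness. Pischke proved weak convergence of the stochastic proximal point method [16]. For monotone vector fields, he proved strong convergence under strong monotonicity in separable spaces with Hilbertian tangent cones [15]; see also [17]. Pischke and Powell [18] obtain strong convergence from regularity assumptions on the problem. We know of no strongly convergent splitting method for sums of merely monotone operators in a general Hadamard space. One difficulty is that the dual space in which the operators take their values has no addition.

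In this paper we remove the assumption of a common zero. We define a set $Z\supseteq\Gamma$ of zeros of the sum over $F(T)$, and we prove a sum theorem (Theorem 3.6). Our main result, Theorem 3.10, describes (1.1) on both sides of the threshold $\alpha_n\approx\lambda_n^2$.

* If $\alpha_n=o(\min\{\lambda_n,1\}^2)$ and $\Gamma\ne\emptyset$, the iterates converge strongly to a point of $\Gamma$. This contains [10, Theorem 3.7]. The argument for this part is of a standard type (compare [19, 20]).
* Suppose that $\lambda_n^2=o(\alpha_n)$, that $\alpha_n/(\gamma_n\lambda_n)$ tends to zero with small variation, and that the sum satisfies a range condition. Then the iterates converge strongly to a point of $Z$ if $Z\neq\emptyset$, and are unbounded otherwise. This is the principal contribution.

The second statement also covers cyclic and random weights, under conditions (W1) and (W2) below. Corollary 3.11 shows that it is exact for power sequences and fixed weights. Section 4 gives applications.

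## 2 Preliminaries

Throughout, $X$ is an Hadamard space; see [4] for the basic facts. We write $w=tx\oplus(1-t)y$ for the point of $[x,y]$ with $d(x,w)=(1-t)d(x,y)$. For every $z\in X$,

$$d^2(w,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y),\tag{2.1}$$

and consequently

$$d^2(w,z)\le td^2(x,z)+(1-t)d^2(y,z)-td^2(x,w).\tag{2.2}$$

Combinations of several points are formed inductively, as in [10], with terms of weight zero omitted. Induction gives

$$d^2\Big(\bigoplus_i t_ix_i,z\Big)\le\sum_it_id^2(x_i,z),\qquad d\Big(\bigoplus_it_ix_i,\bigoplus_it_iy_i\Big)\le\sum_it_id(x_i,y_i).\tag{2.3}$$

The fixed point set $F(T)$ of a nonexpansive mapping is closed and convex. The metric projection $P_E$ onto a nonempty closed convex set $E$ is nonexpansive.

**Definition 2.1** [6] The quasilinearization of $X$ is

$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle=\tfrac12\big(d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\big).$$

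It is additive under concatenation of vectors and satisfies $\langle\overrightarrow{ab},\overrightarrow{ce}\rangle\le d(a,b)d(c,e)$. We use the abbreviation

$$\psi^u_p(x):=\langle\overrightarrow{pu},\overrightarrow{px}\rangle=\tfrac12\big(d^2(p,u)+d^2(p,x)-d^2(u,x)\big),$$

and we drop the superscript when $u$ is fixed.

**Definition 2.2** [1, 11] The dual space $X^*$ consists of classes $x^*=[t\overrightarrow{ab}]$, which act by $\langle x^*,\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. An operator $A:X\to2^{X^*}$ is *monotone* if

$$\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle\qquad(x^*\in Ax,\ y^*\in Ay).$$

Its resolvent is given by $x'=J^A_\lambda x$ if and only if $[\lambda^{-1}\overrightarrow{x'x}]\in Ax'$. The *range condition* means that $J^A_\lambda$ is defined on all of $X$ for every $\lambda>0$.

**Lemma 2.3** *Let $A$ be monotone and satisfy the range condition. Then $J^A_\lambda$ is single-valued and nonexpansive, $F(J_\lambda^A)=A^{-1}(0)$, and*

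$$d(x,J^A_1x)\le d(x,J^A_\lambda x)/\min\{\lambda,1\}.$$

*Proof* The first assertions are in [11]. For $\lambda<\mu$, put $p=d(x,J^A_\lambda x)$ and $q=d(x,J^A_\mu x)$. Monotonicity gives

$$(\mu-\lambda)(q^2-p^2)\ge(\mu+\lambda)d^2(J^A_\lambda x,J^A_\mu x)\ge(\mu+\lambda)(q-p)^2.$$

Hence $p\le q\le\mu p/\lambda$, which implies the inequality. □

The next lemma follows from Xu's lemma [24], applied to $(E_n-s)^+$.

**Lemma 2.4** *Suppose that real numbers satisfy $E_{n+1}\le(1-a_n)E_n+a_ns_n+b_n$ for large $n$, where $a_n\in[0,1]$, $\sum a_n=\infty$, $\limsup s_n\le s$ and $\sum|b_n|<\infty$. Then $\limsup E_n\le s$.*

**Lemma 2.5** *Let $\mathcal T$ be a family of nonexpansive mappings and $\mathcal G$ a family of continuous convex functions. Suppose that*

$$E=\{x:\ Ux=x\ \text{ for all } U\in\mathcal T,\ \ g(x)\le0\ \text{ for all } g\in\mathcal G\}\neq\emptyset,$$

*and let $z=P_Eu$. If $\{x_k\}$ is bounded, $d(x_k,Ux_k)\to0$ for all $U\in\mathcal T$, and $\limsup g(x_k)\le0$ for all $g\in\mathcal G$, then $\limsup\psi^u_z(x_k)\le0$.*

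*Proof* Bounded sequences have Δ-convergent subsequences, nonexpansive mappings are demiclosed, and continuous convex functions are Δ-lower semicontinuous [4]. Hence every sequence as in the statement has its Δ-cluster points in $E$ and satisfies $\liminf d(u,x_k)\ge d(u,z)$.

Fix $t\in(0,1)$, and put $v_k=tx_k\oplus(1-t)z$, $D_k=d(x_k,z)$ and $e_k=d(x_k,Ux_k)$. Since $d(Uv_k,z)\le tD_k$ and $d(Uv_k,x_k)\le(1-t)D_k+e_k$, inequality (2.1) gives $d^2(v_k,Uv_k)\le2D_ke_k+e_k^2\to0$. By convexity, $\limsup g(v_k)\le0$. Thus $\{v_k\}$ is also a sequence as in the statement, and $\liminf d(u,v_k)\ge d(u,z)$. On the other hand, (2.1) gives

$$d^2(u,v_k)\le d^2(u,z)-2t\psi_z(x_k)+t^2D_k^2.$$

Therefore $\limsup\psi_z(x_k)\le\frac t2\sup_kD_k^2$. Let $t\to0$. □

## 3 Main results

In this section $A_1,\dots,A_N$ are monotone operators satisfying the range condition, $J^i_\lambda=J^{A_i}_\lambda$, and $T:X\to X$ is nonexpansive. The weights satisfy $\theta_1,\dots,\theta_N>0$ and $\theta_0=1-\sum_{i=1}^N\theta_i\ge0$. Sums over $i$ run from $1$ to $N$ unless stated otherwise.

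We first define the sum. Elements of $X^*$ cannot be added, but real functions can.

**Definition 3.1** A *multiplier* of a monotone operator $A$ at $p\in X$ is a Lipschitz function $\varphi:X\to\mathbb R$ such that $\varphi(p)=0$ and

$$\langle x^*,\overrightarrow{px}\rangle\ge\varphi(x)\qquad(x\in X,\ x^*\in Ax).$$

By monotonicity, each $p^*\in Ap$ gives the multiplier $x\mapsto\langle p^*,\overrightarrow{px}\rangle$.

**Definition 3.2** Let $u\in X$ and $\varepsilon\ge0$. A point $p\in F(T)$ is an *$(\varepsilon,u)$-solution* if there are multipliers $\varphi_i$ of $A_i$ at $p$ and a number $K\ge0$ such that

$$\Phi(x):=\sum_i\theta_i\varphi_i(x)+Kd(x,Tx)\ \ge\ \varepsilon\psi^u_p(x)\qquad(x\in X).\tag{3.1}$$

The solutions with $\varepsilon=0$ are the *zeros of the sum over $F(T)$*. They form a set $Z$. The *range condition for the sum* is:

**(R)** An $(\varepsilon,u)$-solution exists for all $\varepsilon>0$ and $u\in X$.

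Taking $\varphi_i=0$ shows that $\Gamma\subseteq Z$. Remarks 3.5 and 3.7 and Section 4.1 identify $Z$ with the classical solution sets.

**Lemma 3.3** *If $\varphi$ is an $\ell$-Lipschitz multiplier of $A_i$ at $p$, then for all $x\in X$ and $\lambda>0$,*

$$d^2(J^i_\lambda x,p)\le d^2(x,p)-\tfrac12d^2(x,J^i_\lambda x)-2\lambda\varphi(x)+2\ell^2\lambda^2.\tag{3.2}$$

*In particular, $d(p,J^i_\lambda p)\le2\ell\lambda$.*

*Proof* Put $x'=J^i_\lambda x$. Definition 3.1, applied at $x'$, gives

$$d^2(x',p)\le d^2(x,p)-d^2(x,x')-2\lambda\varphi(x').$$

Now use $2\lambda|\varphi(x')-\varphi(x)|\le\frac12d^2(x,x')+2\ell^2\lambda^2$. For the last assertion take $x=p$. □

**Lemma 3.4** *Assume (R).*

(i) *For $\varepsilon>0$ the $(\varepsilon,u)$-solution $R_\varepsilon u$ is unique, $R_\varepsilon$ is nonexpansive, and $Z=F(R_\varepsilon)$. In particular, $Z$ is closed and convex.*

(ii) *If $Z\ne\emptyset$, then $R_\varepsilon u\to P_Zu$ as $\varepsilon\to0$. If $Z=\emptyset$, then $d(u,R_\varepsilon u)\to\infty$.*

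*Proof* Let $p$ be an $(\varepsilon,u)$-solution and $q$ an $(\varepsilon',u')$-solution, where $\varepsilon,\varepsilon'\ge0$. Denote their multipliers by $\varphi_i$ and $\varphi_i'$. Let $m$ be the midpoint of $[p,q]$, so that $m\in F(T)$. By the triangle inequality and (3.2),

$$\tfrac12d^2(p,q)\le d^2(J^i_\lambda m,p)+d^2(J^i_\lambda m,q)\le\tfrac12d^2(p,q)-2\lambda\big(\varphi_i(m)+\varphi_i'(m)\big)+O(\lambda^2).$$

Letting $\lambda\to0$ gives $\varphi_i(m)+\varphi_i'(m)\le0$. By (2.1), $\psi_p^u(m)\ge\frac12\psi^u_p(q)$ and $\psi_q^{u'}(m)\ge\frac12\psi_q^{u'}(p)$. Adding the two inequalities (3.1) at $m$, we obtain

$$\varepsilon\psi^u_p(q)+\varepsilon'\psi^{u'}_q(p)\le0.\tag{3.3}$$

(i) For $\varepsilon=\varepsilon'>0$, (3.3) reads $d^2(p,q)\le\langle\overrightarrow{uu'},\overrightarrow{pq}\rangle$. This gives uniqueness and nonexpansiveness. Since $\psi^p_p=0$, we have $Z=F(R_\varepsilon)$.

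(ii) Write $p_\varepsilon=R_\varepsilon u$. For $0<\varepsilon'<\varepsilon$, (3.3) gives

$$(\varepsilon+\varepsilon')d^2(p_\varepsilon,p_{\varepsilon'})\le(\varepsilon-\varepsilon')\big(d^2(u,p_{\varepsilon'})-d^2(u,p_\varepsilon)\big).$$

Thus $d(u,p_\varepsilon)$ is nondecreasing as $\varepsilon\downarrow0$, and if it stays bounded then $p_\varepsilon$ converges to some $p_0$. In that case apply (3.3) to $p_\varepsilon$ and $q=R_1p_0$, and let $\varepsilon\to0$. The result is $d^2(q,p_0)\le0$, so $p_0\in Z$.

Finally, for any $q\in Z$, (3.3) with $\varepsilon'=0$ gives $d(u,p_\varepsilon)\le d(u,q)$. Both assertions follow. □

**Remark 3.5** Let $X$ be a Hilbert space, let $T=I$, and suppose that $B=\sum_i\theta_iA_i$ is maximal monotone. Then $(I+\varepsilon^{-1}B)^{-1}u$ is an $(\varepsilon,u)$-solution with affine multipliers. Hence (R) holds and $Z=B^{-1}(0)$.

We call $A_i$ *bounded* if, for every bounded set $D\subseteq X$,

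$$\sup\{d(x,J^i_\lambda x)/\lambda:\ x\in D,\ \lambda>0\}<\infty.$$

This is the meaning of "bounded on bounded sets" in the abstract. By Lemma 3.3, it holds if $A_i$ has a selection defined on $X$ that is bounded on bounded sets. It also holds for the subdifferential of a convex function that is Lipschitz on bounded sets.

The proof of the next theorem adapts the Cauchy estimate of Brezis, Crandall and Pazy [7]. For convex functions, a related convergence of resolvents is due to Stojković [21].

**Theorem 3.6** *Condition (R) holds in each of the following cases.*

(Q1) *$T=I$, and $A_2,\dots,A_N$ are bounded.*

(Q2) *All the $A_i$ are bounded, $F(T)\neq\emptyset$, and there is $\kappa>0$ such that $d(x,F(T))\le\kappa\,d(x,Tx)$ for all $x\in X$.*

*Proof* Fix $u$ and $\varepsilon>0$, and assume (Q1) first.

**Step 1** We construct approximate solutions. Put $S_\mu=\theta_0I\oplus\theta_1J^1_\mu\oplus\dots\oplus\theta_NJ^N_\mu$, which is nonexpansive by (2.3). By Banach's theorem there is a point

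$$p_\mu=\tfrac{\varepsilon\mu}{1+\varepsilon\mu}\,u\oplus\tfrac1{1+\varepsilon\mu}\,S_\mu p_\mu .$$

Define

$$p_{i,\mu}=J^i_\mu p_\mu,\qquad s_{i,\mu}=d(p_\mu,p_{i,\mu})/\mu,\qquad \varphi_{i,\mu}(x)=\mu^{-1}\langle\overrightarrow{p_{i,\mu}p_\mu},\overrightarrow{p_{i,\mu}x}\rangle .$$

Then $\varphi_{i,\mu}$ is an $s_{i,\mu}$-Lipschitz multiplier of $A_i$ at $p_{i,\mu}$. By (2.2),

$$d^2(S_\mu p_\mu,x)-d^2(p_\mu,x)\ge2\varepsilon\mu\,\psi_{p_\mu}(x).$$

Together with (2.3), this gives

$$\sum_i\theta_i\varphi_{i,\mu}(x)\ge\varepsilon\psi_{p_\mu}(x)+\frac\mu2\sum_i\theta_is_{i,\mu}^2\qquad(x\in X).\tag{3.4}$$

**Step 2** We bound the numbers $s_{i,\mu}$. Choose $o$ in the domain of $A_1$. By Lemma 3.3 and (Q1), there is $M_0$ with $d(o,S_\mu o)\le M_0\mu$ for all $\mu>0$. Therefore

$$(1+\varepsilon\mu)d(p_\mu,o)\le\varepsilon\mu\,d(u,o)+d(p_\mu,o)+M_0\mu,$$

that is, $d(p_\mu,o)\le d(u,o)+M_0/\varepsilon$. Hence $s_{i,\mu}$ is bounded in $\mu$ for $i\ge2$. Taking $x=p_{1,\mu}$ in (3.4) and dividing by $\mu$, we get

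$$\tfrac12\theta_1s_{1,\mu}^2\le\sum_{i\ge2}\theta_is_{i,\mu}(s_{i,\mu}+s_{1,\mu})+\varepsilon d(u,p_\mu)s_{1,\mu}.$$

So there is $M$ such that $s_{i,\mu}\le M$ for all $i$ and $\mu$.

**Step 3** We pass to the limit. Monotonicity gives $\varphi_{i,\mu}(p_{i,\nu})+\varphi_{i,\nu}(p_{i,\mu})\le0$, and hence

$$\varphi_{i,\mu}(p_\nu)+\varphi_{i,\nu}(p_\mu)\le M^2(\mu+\nu).$$

Since $\psi_{p_\mu}(p_\nu)+\psi_{p_\nu}(p_\mu)=d^2(p_\mu,p_\nu)$, inequality (3.4) yields

$$\varepsilon d^2(p_\mu,p_\nu)\le M^2(\mu+\nu).$$

Thus $p_\mu$ and all the $p_{i,\mu}$ converge to one point $p$ as $\mu\to0$. The function $\varphi_i=\limsup_{\mu\to0}\varphi_{i,\mu}$ is an $M$-Lipschitz multiplier of $A_i$ at $p$. Now (3.4) gives (3.1) with $K=0$.

**Step 4** Assume (Q2), and put $C=F(T)$. The subdifferential $\partial\delta_C$ of the indicator function is monotone, and its resolvent is $P_C$ (see [10, Section 4]). Apply Steps 1–3 to $\partial\delta_C,A_1,\dots,A_N$, with weights $\frac12,\frac{\theta_1}2,\dots,\frac{\theta_N}2$ and parameter $\varepsilon/2$. We obtain $p=\lim P_Cp_\mu\in C$ and multipliers with $\varphi_C+\sum_i\theta_i\varphi_i\ge\varepsilon\psi_p$.

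Since $0\in\partial\delta_C(x)$ for $x\in C$, we have $\varphi_C\le0$ on $C$. Hence $\varphi_C(x)\le Md(x,C)\le M\kappa\,d(x,Tx)$, and (3.1) holds with $K=M\kappa$. □

**Remark 3.7** Suppose in Theorem 3.6 that $A_i=\partial f_i$, with $f_i$ proper, convex and lower semicontinuous. Put $f=\sum_i\theta_if_i$. Then $\varphi_{i,\mu}\le f_i-f_i(p_{i,\mu})$, so $\varphi_i\le f_i-f_i(p)$. Consequently $p=R_\varepsilon u$ satisfies $f(x)-f(p)\ge\varepsilon\psi_p(x)$ for $x\in F(T)$. If $u\in Z$, then $p=u$, and $u$ minimizes $f$ on $F(T)$. If $u$ is such a minimizer, the choice $x=u$ gives $p=u$. Thus $Z=\operatorname{argmin}_{F(T)}f$.

We now turn to the iteration. Let $h:X\to X$ be a contraction with coefficient $\tau<1$, let $\lambda_n>0$, and let $(\theta_{n,0},\dots,\theta_{n,N})$ be probability vectors. For $x_1\in X$, consider

$$
\begin{cases}
y_n=\theta_{n,0}x_n\oplus\theta_{n,1}J^1_{\lambda_n}x_n\oplus\cdots\oplus\theta_{n,N}J^N_{\lambda_n}x_n,\\
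w_n=\frac{\alpha_n}{1-\beta_n}h(x_n)\oplus\frac{\gamma_n}{1-\beta_n}Ty_n,\\
x_{n+1}=\beta_nx_n\oplus(1-\beta_n)w_n .
\end{cases}\tag{3.5}
$$

As in [10], we always assume:

**(C)** $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.

Put $\sigma_n=\gamma_n\lambda_n$ and $\varepsilon_n=\alpha_n/\sigma_n$. The weights will satisfy one of the following conditions.

**(W1)** The series $S_{n,i}=\sum_{k\ge n}\sigma_k(\theta_{k,i}-\theta_i)$ converge, and $S_{n+1,i}^2=o(\alpha_n)$, for $i=1,\dots,N$.

**(W2)** The weight vectors are independent random vectors, each with finitely many values, $\mathbb E\theta_{n,i}=\theta_i$, and $\sum\lambda_n^2<\infty$.

Under (W2), all conclusions are meant almost surely. The fixed weights of (1.1) satisfy (W1), since then $S_{n,i}=0$.

For a nonempty closed convex set $E$, let $z_E$ be the fixed point of the contraction $P_E\circ h$. It is the unique $z\in E$ with $\langle\overrightarrow{zh(z)},\overrightarrow{pz}\rangle\ge0$ for all $p\in E$.

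Following Suzuki [22], we reduce everything to constant $h$. Let $\{x_n'\}$ be generated by (3.5), with the same weights and with $h$ replaced by a constant $u$. By (2.3),

$$d(x_{n+1},x'_{n+1})\le(1-\alpha_n)d(x_n,x_n')+\alpha_nd(h(x_n),u).\tag{3.6}$$

So $\{x'_n\}$ is bounded whenever $\{x_n\}$ is. If $u=h(z_E)$, then $d(h(x_n),u)\le\tau d(x_n,x_n')+\tau d(x_n',z_E)$. By Lemma 2.4, $x_n'\to P_Eu=z_E$ then implies $x_n\to z_E$.

In the next two lemmas, $h\equiv u$ and $p\in F(T)$. The $\varphi_i$ are $\ell$-Lipschitz multipliers at $p$, we have $0\le K\le\ell$, and $\Phi$ is the function on the left of (3.1). We put

$$D_n=d^2(x_n,p),\qquad \xi_n=2\sigma_n\sum_i(\theta_{n,i}-\theta_i)\varphi_i(x_n),$$

$$\rho_n^2=d^2(x_n,w_n)+\sum_i\theta_{n,i}d^2(x_n,J^i_{\lambda_n}x_n).$$

**Lemma 3.8** *There are $c,C>0$ and $n_0$, depending only on $\{\alpha_n\}$ and $\{\beta_n\}$, such that for $n\ge n_0$,*

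$$d(x_{n+1},x_n)\le\rho_n,\qquad d(x_n,Tx_n)\le C\big(\rho_n+\alpha_nd(u,x_n)\big),\tag{3.7}$$

$$
\begin{aligned}
D_{n+1}\le{}&(1-\alpha_n)D_n+\alpha_nd^2(u,p)-\alpha_n(1-C\alpha_n)d^2(u,x_n)\\
&-2\sigma_n\Phi(x_n)-\xi_n-c\rho_n^2+C\ell^2\lambda_n^2 .
\end{aligned}\tag{3.8}
$$

*Proof* Choose $c$ and $n_0$ such that $\beta_n(1-\beta_n)\ge2c$ and $\gamma_n\ge\max\{4c,\alpha_n\}$ for $n\ge n_0$. Write $a_n=d(u,x_n)$.

The first estimate in (3.7) is immediate. The second follows from

$$d(x_n,Tx_n)\le d(x_n,w_n)+d(w_n,Ty_n)+d(y_n,x_n),$$

because $d(y_n,x_n)\le\rho_n$ and $d(w_n,Ty_n)=\frac{\alpha_n}{\gamma_n}d(u,w_n)\le\frac{\alpha_n}{\gamma_n}(a_n+\rho_n)$.

Apply (2.1) to $x_{n+1}$ and (2.2) to $w_n$. Since $Tp=p$, this gives

$$D_{n+1}\le\beta_nD_n+\alpha_nd^2(u,p)+\gamma_nd^2(y_n,p)-\alpha_nd^2(u,w_n)-2c\,d^2(x_n,w_n).$$

Here $d^2(u,w_n)\ge a_n^2-2a_n\rho_n$. Estimating $d^2(y_n,p)$ by (2.3) and (3.2), we obtain

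$$
\begin{aligned}
D_{n+1}\le{}&(1-\alpha_n)D_n+\alpha_nd^2(u,p)-\alpha_na_n^2-2\sigma_n\Phi(x_n)-\xi_n-2c\rho_n^2+2\ell^2\lambda_n^2\\
&+2\alpha_na_n\rho_n+2\sigma_nKd(x_n,Tx_n).
\end{aligned}
$$

By (3.7) and Young's inequality, the last line is at most $c\rho_n^2+C'(\alpha_n^2a_n^2+\ell^2\lambda_n^2)$. Enlarging $C$ proves (3.8). □

We remove the term $\xi_n$ by perturbing $D_n$, a device from stochastic approximation [12].

**Lemma 3.9** *Assume that $\lambda_n^2=o(\alpha_n)$ and that (W1) or (W2) holds.*

(i) *If $Z\ne\emptyset$, then $\{x_n\}$ is bounded.*

(ii) *Whenever $\{x_n\}$ is bounded, there are numbers $P_n=d^2(x_n,p)+o(1)$ such that*

$$P_{n+1}\le(1-2\alpha_n)P_n+2\alpha_n\psi_p(x_n)-2\sigma_n\Phi(x_n)+o(\alpha_n).\tag{3.9}$$

*Proof* In (i) we take $p\in Z$ and $\Phi\ge0$. In both parts we find numbers $r_n$ such that

$$|r_n|\le o(1)(1+D_n),\qquad-\xi_n\le r_{n+1}-r_n+c\rho_n^2+o(\alpha_n).\tag{3.10}$$

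Under (W1), put $r_n=2\sum_iS_{n,i}\varphi_i(x_n)$. The first estimate holds because $S_{n,i}\to0$ and $|\varphi_i(x_n)|\le\ell\sqrt{D_n}$. Moreover,

$$-\xi_n=r_{n+1}-r_n-2\sum_iS_{n+1,i}\big(\varphi_i(x_{n+1})-\varphi_i(x_n)\big).$$

By (3.7), the last term is at most $2\ell\rho_n\sum_i|S_{n+1,i}|\le c\rho_n^2+o(\alpha_n)$.

Under (W2), the $\xi_n$ are martingale differences with $\xi_n^2\le16\ell^2\lambda_n^2D_n$. Hence $\sum\xi_n$ converges almost surely on the event $\sum\lambda_n^2D_n<\infty$. In (ii), this event contains the event that $\{x_n\}$ is bounded. In (i) it has probability one, since taking expectations in (3.8) gives $\sup_n\mathbb ED_n<\infty$. Thus $r_n=\sum_{k\ge n}\xi_k$ satisfies (3.10).

Put $P_n=D_n-r_n$. By (3.8) and (3.10),

$$P_{n+1}\le P_n-\alpha_nD_n+\alpha_nd^2(u,p)-\alpha_n(1-C\alpha_n)d^2(u,x_n)-2\sigma_n\Phi(x_n)+o(\alpha_n).\tag{3.11}$$

For large $n$ we have $|r_n|\le(1+D_n)/2$, and so $(2P_n-1)/3\le D_n\le2P_n+1$. In (i), inequality (3.11) therefore gives $P_{n+1}\le(1-\frac23\alpha_n)P_n+O(\alpha_n)$. Hence $\{D_n\}$ is bounded.

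In (ii), $r_n\to0$. The identity $d^2(u,p)-d^2(u,x_n)=2\psi_p(x_n)-D_n$ turns (3.11) into (3.9). □

We can now prove the main theorem. Its condition (3.12) is modelled on the conditions of Wittmann [23] and Xu [24] for Halpern's iteration.

**Theorem 3.10** *Let $X$ be an Hadamard space, and let $A_1,\dots,A_N$ be monotone operators satisfying the range condition. Let $T$ be nonexpansive and $h$ a contraction. Let $\{x_n\}$ be generated by (3.5) under condition (C).*

(a) *Suppose that $\theta_{n,i}=\theta_i$ for all $n$ and $i$, that $\alpha_n=o(\min\{\lambda_n,1\}^2)$, and that $\Gamma\ne\emptyset$. Then $\{x_n\}$ converges strongly to $z_\Gamma$.*

(b) *Suppose that (R) holds, as it does under (Q1) or (Q2), and that the weights satisfy (W1) or (W2). Suppose also that*

$$\lambda_n^2=o(\alpha_n),\qquad\varepsilon_n\to0,\qquad|\varepsilon_{n+1}-\varepsilon_n|\le o(\alpha_n)+b_n\ \text{ with }\ \textstyle\sum|b_n|<\infty.\tag{3.12}$$

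*If $Z\ne\emptyset$, then $\{x_n\}$ converges strongly to $z_Z$. If $Z=\emptyset$, then $\{x_n\}$ is unbounded.*

*Proof* By (3.6) we may assume that $h\equiv u$. Steps 1–3 prove (b), and Step 4 proves (a).

**Step 1** We compare $x_n$ with the resolvent of the sum. Suppose that $\{x_n\}$ is bounded. Fix $\varepsilon\in\{1,\frac12,\frac13,\dots\}$ and put $q=R_\varepsilon u$. Using only countably many $\varepsilon$ takes care of the null sets under (W2). Lemma 3.9(ii) with $p=q$, together with (3.1), gives a bounded sequence $\{Q_n\}$ such that

$$Q_{n+1}\le Q_n-2\varepsilon\sigma_n\psi_q(x_n)+O(\alpha_n).\tag{3.13}$$

**Step 2** We show that $\{x_n\}$ is bounded if and only if $Z\neq\emptyset$. One implication is Lemma 3.9(i).

Conversely, let $\{x_n\}$ be bounded. Since $\alpha_n=o(\sigma_n)$ and $\sum\sigma_n=\infty$, inequality (3.13) forces $\liminf\psi_q(x_n)\le0$. By the definition of $\psi_q$, this implies $d(u,R_\varepsilon u)\le\sup_nd(u,x_n)$. The bound does not depend on $\varepsilon$, so $Z\ne\emptyset$ by Lemma 3.4(ii).

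**Step 3** We prove convergence when $Z\ne\emptyset$. Put $z=P_Zu$. Lemma 3.9(ii) with $p=z$ and $\Phi\ge0$ gives $P_n=d^2(x_n,z)+o(1)$ with

$$P_{n+1}\le(1-2\alpha_n)P_n+2\alpha_n\psi_z(x_n)+o(\alpha_n).$$

Multiplying (3.13) by $\varepsilon_n/\varepsilon$, which tends to zero, we get

$$\frac{\varepsilon_n}{\varepsilon}(Q_{n+1}-Q_n)\le-2\alpha_n\psi_q(x_n)+o(\alpha_n).$$

Add the two inequalities and put $E_n=P_n+\varepsilon_nQ_n/\varepsilon$. Then

$$E_{n+1}\le(1-2\alpha_n)E_n+2\alpha_n\big(\psi_z(x_n)-\psi_q(x_n)\big)+o(\alpha_n)+\frac{\sup_k|Q_k|}{\varepsilon}|\varepsilon_{n+1}-\varepsilon_n|.$$

The points $x_n$ and $R_\varepsilon u$ lie in a fixed ball. Hence $|\psi_z(x_n)-\psi_q(x_n)|\le Md(z,q)$, with $M$ independent of $n$ and $\varepsilon$. By (3.12) and Lemma 2.4,

$$\limsup_{n\to\infty}d^2(x_n,z)=\limsup_{n\to\infty}E_n\le M\,d(z,R_\varepsilon u).$$

The right side tends to zero with $\varepsilon$, by Lemma 3.4(ii). This proves (b).

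**Step 4** For (a), put $z=P_\Gamma u$ and $\bar\lambda_n=\min\{\lambda_n,1\}$. Use (3.8) with $p=z$, $\varphi_i=0$ and $K=\ell=0$. It shows first that $\{x_n\}$ is bounded, and then that

$$D_{n+1}\le(1-2\alpha_n)D_n+2\alpha_n\psi_z(x_n)-c\rho_n^2+O(\alpha_n^2).$$

Let $r(x)=d(x,Tx)+\sum_id(x,J_1^ix)$. By (3.7) and Lemma 2.3, $r(x_n)=O(\rho_n/\bar\lambda_n+\alpha_n)$.

Given $\delta>0$, there is $L$ such that $\psi_z(x_n)\le\delta+Lr(x_n)$ for all $n$. Otherwise we could select terms along which $r\to0$ and $\psi_z>\delta$, contrary to Lemma 2.5. Young's inequality now gives

$$2\alpha_n\psi_z(x_n)\le2\alpha_n\delta+c\rho_n^2+O(\alpha_n^2/\bar\lambda_n^2).$$

The last term is $o(\alpha_n)$, so $\limsup D_n\le\delta$ by Lemma 2.4. Since $\delta$ is arbitrary, $x_n\to z$. □

For power sequences, the conditions of part (b) cannot be weakened.

**Corollary 3.11** *Let $\beta_n=\beta\in(0,1)$, $\alpha_n=c_0n^{-a}$ and $\lambda_n=n^{-b}$, where $a,b>0$ and $0<c_0<1-\beta$. The iteration (1.1) converges strongly to $z_Z$ for all data satisfying (R) and $Z\ne\emptyset$ if and only if*

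$$b<a<2b\quad\text{and}\quad a\le1.\tag{3.14}$$

*Assume (3.14), (R) and $Z\neq\emptyset$. Then (3.5) also converges to $z_Z$ in each of the following cases, where one resolvent is evaluated per step:*

(i) *$\theta_i=1/N$, and $y_n=J^i_{\lambda_n}x_n$ with $i\equiv n\pmod N$;*

(ii) *$b>1/2$, $\theta_0=0$, and $y_n=J^{i_n}_{\lambda_n}x_n$, where the $i_n$ are independent and $\mathbb P(i_n=i)=\theta_i$. Here the convergence is almost sure.*

*Proof* Under (3.14), $\varepsilon_n$ decreases to zero, and (C) and (3.12) hold. In case (i), $\sigma_n$ is eventually decreasing, so Abel summation gives $|S_{n+1,i}|\le\sigma_{n+1}\le\lambda_n$ for large $n$. This implies (W1). In case (ii), (W2) holds. Theorem 3.10(b) gives all the convergence statements.

For necessity, take $N=2$, $\theta_1=\theta_2=\theta$, $T=I$ and $h\equiv1$. In each of the following examples, Remark 3.5 gives (R) and identifies $Z$.

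If $a>1$, take $X=\mathbb R$, $A_1=A_2=0$ and $x_1=0$. Then $z_Z=1$, while $1-x_n=\prod_{k<n}(1-\alpha_k)$ has a positive limit.

If $a\le b$, take $X=\mathbb R$, $A_1=A_2=I$ and $x_1=1$. Then $z_Z=0$, $x_n>0$, and

$$x_{n+1}-x_n=\alpha_n(1-x_n)-\frac{2\theta\gamma_n\lambda_n}{1+\lambda_n}x_n .$$

If $x_n\to0$, the right side is eventually positive, since $\lambda_n=O(\alpha_n)$. This is impossible.

If $a\ge2b$, take the Euclidean plane $X=\mathbb C$, with $A_1x=\mathrm ix$, $A_2x=-\mathrm ix$ and $x_1=1$. Then $Z=\mathbb C$, $z_Z=1$, $x_n\in(0,1]$, and

$$x_{n+1}-x_n=\alpha_n(1-x_n)-\frac{2\theta\gamma_n\lambda_n^2}{1+\lambda_n^2}x_n .$$

If $x_n\to1$, the right side is eventually negative, since $\alpha_n=O(\lambda_n^2)$. This is again impossible. □

In the last example $\Gamma=\{0\}$. So the limits in parts (a) and (b) of Theorem 3.10 can differ even when both parts are applicable to the operators.

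## 4 Applications to optimization problems

### 4.1 Variational inequalities for a sum of vector fields

Let $X$ be a finite-dimensional Hadamard manifold and $C\subseteq X$ a nonempty closed convex set. Let $V_1,\dots,V_N$ be continuous vector fields on $X$ that are monotone, in the sense that

$$\langle V_i(x),\log_xy\rangle+\langle V_i(y),\log_yx\rangle\le0.$$

With $V=\sum_i\theta_iV_i$, consider the problem

$$\text{find } z\in C\text{ such that }\langle V(z),\log_zx\rangle\ge0\ \text{ for all }x\in C.\tag{4.1}$$

Let $A_ix$ consist of the classes $[s^{-1}\overrightarrow{xp_s}]$, where $p_s=\exp_x(sV_i(x))$ and $s>0$. The law of cosines in nonpositive curvature gives

$$s^{-1}\langle\overrightarrow{xp_s},\overrightarrow{xy}\rangle\le\langle V_i(x),\log_xy\rangle,$$

and equality holds in the limit $s\to0$. It follows that $A_i$ is monotone, and that $\langle V_i(z),\log_z\cdot\rangle$ is a $|V_i(z)|$-Lipschitz multiplier at $z$. The equation $x=\exp_y(\lambda V_i(y))$ has a solution $y$ for every $x$ and $\lambda>0$ [13]. Hence $A_i$ satisfies the range condition, its resolvent is the usual one, and it is bounded by Lemma 3.3.

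**Theorem 4.1** *Let $T=P_C$, and assume (C), (3.12), and (W1) or (W2). If (4.1) has a solution, then the sequence (3.5) converges to a solution. Otherwise it is unbounded.*

*Proof* Condition (Q2) holds with $\kappa=1$, so it suffices to identify $Z$. A Lipschitz function that is nonnegative on $C$ is at least $-Kd(\cdot,C)$ for some $K$. Hence the multipliers above show that every solution of (4.1) lies in $Z$.

Conversely, let $z\in Z$. Letting $s\to0$ in Definition 3.1 gives $\langle V(x),\log_xz\rangle\le0$ for all $x\in C$. Letting $x$ tend to $z$ along geodesics in $C$ gives (4.1). □

### 4.2 Minimization of a sum of convex functions

Let $X$ again be any Hadamard space, and let $f_1,\dots,f_N$ be proper, convex and lower semicontinuous. The operators $A_i=\partial f_i$ are monotone and satisfy the range condition [1, 11]. Suppose that $f=\sum_i\theta_if_i$ attains a finite minimum $m$ on $F(T)$, and let $\Omega$ be the set of minimizers. Put

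$$f_i^L(x)=\inf_y\{f_i(y)+Ld(x,y)\},\qquad\Phi_L(x)=\sum_i\theta_if_i^L(x)+Ld(x,Tx)-m.$$

We use the following exact penalty condition. For conditions of a similar kind in Hilbert spaces, see [2].

**(E)** $\Phi_{L_0}\ge0$ on $X$ for some $L_0>0$.

Under (E), the functions $f_i^L$ with $L\ge L_0$ are finite, convex and $L$-Lipschitz, and they increase to $f_i$ as $L\to\infty$. Condition (E) holds in each of the following cases.

1. The $f_i$ have a common minimizer in $F(T)$, as in [10, Theorem 4.2].
2. $T=I$, and $f_2,\dots,f_N$ are finite and Lipschitz near some $z\in\Omega$.
3. All the $f_i$ are finite and Lipschitz near some $z\in\Omega$, and $T$ satisfies the error bound in (Q2).

Case 1 follows from $f_i^L\ge\min f_i$. For the other cases, note that if $f_i$ is Lipschitz near $z$, then $f_i^L=f_i$ near $z$ for large $L$. Also, local minima of convex functions are global.

In case 2 this gives $\theta_1f_1\ge m-\sum_{i\ge2}\theta_if_i^L$. The right side is Lipschitz, so it also bounds $\theta_1f_1^{L'}$ from below for large $L'$. In case 3 it gives $\sum_i\theta_if_i^L\ge m$ on $F(T)$, and hence $\sum_i\theta_if_i^L(x)\ge m-L\kappa\,d(x,Tx)$ on $X$.

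The next theorem needs neither (R) nor a bound on the variation of $\varepsilon_n$.

**Theorem 4.2** *Assume that $\Omega\ne\emptyset$, and that (E), (C), and (W1) or (W2) hold. If $\lambda_n^2=o(\alpha_n)$ and $\alpha_n=o(\lambda_n)$, then the sequence (3.5) with $A_i=\partial f_i$ converges strongly to $z_\Omega$.*

*Proof* By (3.6) we may take $h\equiv u$. Put $z=P_\Omega u$, and let $L\ge L_0$ be an integer. Since $\Phi_L(z)\ge0$ and $f_i^L\le f_i$, we have $f_i^L(z)=f_i(z)$ for every $i$. For $x^*\in\partial f_i(x)$,

$$\langle x^*,\overrightarrow{zx}\rangle\ge f_i(x)-f_i(z)\ge f_i^L(x)-f_i(z).$$

Thus $f_i^L-f_i(z)$ is a multiplier at $z$. With $K=L$, the corresponding function $\Phi$ is $\Phi_L\ge0$. So $z\in Z$, and $\{x_n\}$ is bounded by Lemma 3.9(i).

Let $\delta>0$. We claim that, for some $L$,

$$\psi_z(x_n)\le\delta+L\Phi_L(x_n)\quad\text{for all }n.$$

Otherwise there are terms $v_L$ of the sequence with $\psi_z(v_L)>\delta$ and $\Phi_L(v_L)\to0$. Since $\Phi_L(x)\ge(L-L_0)d(x,Tx)$, we get $d(v_L,Tv_L)\to0$. For each $k\ge L_0$ we also get $\limsup_L\sum_i\theta_if_i^k(v_L)\le m$. Now

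$$\Omega=\Big\{x\in F(T):\ \sum_i\theta_if_i^k(x)\le m\ \text{ for all }k\ge L_0\Big\},$$

so this contradicts Lemma 2.5. The claim follows.

For this $L$, inequality (3.9) becomes

$$P_{n+1}\le(1-2\alpha_n)P_n+2\alpha_n\delta+2(L\alpha_n-\sigma_n)\Phi_L(x_n)+o(\alpha_n).$$

Eventually $L\alpha_n\le\sigma_n$, so Lemma 2.4 gives $\limsup d^2(x_n,z)\le\delta$. Since $\delta$ is arbitrary, $x_n\to z$. □

### 4.3 Inconsistent feasibility problems and medians

Let $C,C_1,\dots,C_N$ be nonempty closed convex subsets of an Hadamard space. Take $T=P_C$ and $f_i=d(\cdot,C_i)^q$, where $q\ge1$. Suppose that $\sum_i\theta_id(\cdot,C_i)^q$ attains its minimum on $C$, as it does if one of the sets is bounded. Then (E) holds by case 3. Under the parameter conditions of Theorem 4.2, the iteration converges strongly to a minimizer, whether or not the sets intersect. If they do intersect, the limit lies in the intersection.

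In particular, take $C=X$, $q=1$, singletons $C_i$ and $h\equiv u$. With the parameters of Corollary 3.11, the simultaneous, cyclic and random iterations converge strongly to the weighted median nearest to $u$, in every Hadamard space.
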